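\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\top}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Om}{\mathbf{\Omega}}

\begin{document}

\title{A Cube-Root Law for Forward--Backward Sweeps in
$L_1$-Regularized State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Gaussian smoothing takes one forward--backward sweep, which passes a
few numbers between neighboring time steps. With an $L_1$-regularizer, the
splitting methods of Gao, Tronarp and S\"arkk\"a repeat such sweeps. In this
paper, we determine the worst-case number of sweeps needed for accuracy
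$\varepsilon=2^{-L}$. We allow shared randomness and unlimited computation
and storage at each time step, and limit only the messages, to $S$ bits
each. We first construct one stable time-invariant model, with 16 states and
Hessian condition number at most $5/4$, on which every such method needs
$\Omega((L^2/S)^{1/3})$ sweeps whenever the horizon is at least $L$. We then
prove that $O((L^2/S)^{1/3})$ sweeps suffice for every time-invariant linear
model with a uniformly well-conditioned Hessian and bounded measurements,
provided that $CL\le S\le L^2$ for a model-dependent constant $C$. In both
results, each state must be accurate with probability at least $2/3$. Thus,
with messages of the size used by a Kalman smoother, the optimal worst-case
number of sweeps is $\Theta(\log^{1/3}(1/\varepsilon))$. The matching method
uses exponential local computation and serves to show that the lower bound
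is sharp.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{MOOTHING} a time series under a linear Gaussian model is
cheap because the past and the future interact through a small summary. The
Kalman smoother (KS) \cite{rts} sends a mean and a covariance forward in
time, sends corrections backward, and stops. A sparsity-promoting $L_1$-term
destroys this structure, since the summaries become piecewise quadratic
functions.

The usual remedy is to call a Gaussian smoother repeatedly. Gao, Tronarp and
S\"arkk\"a \cite{gts} do so inside the alternating direction method of
multipliers (ADMM) and three other splitting methods. Interior-point
smoothers \cite{aravkin} and path-following by Gaussian message passing
\cite{li} have a similar form. In \cite{gts}, the cost of one iteration is
shown to be linear in the horizon $T$, and the number of iterations is
treated as bounded. For a well-conditioned problem with a full-row-rank
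sparsifying operator, linear convergence of ADMM \cite{gb} gives accuracy
$\varepsilon$ in $O(\log(T/\varepsilon))$ iterations. This leaves open
whether repetition is necessary. Better messages might restore a single
sweep, or a Newton-type scheme might need only $O(\log\log(1/\varepsilon))$
sweeps.

Known hardness results do not settle this question. The lasso path can be
exponentially long \cite{my}, but this obstructs only methods that follow
the path. The communication bounds for convex optimization in \cite{tl,vww}
count the total number of bits. The closest results that we know concern
multi-pass linear programming in fixed dimension. Following Chan and Chen
\cite{cc}, Assadi, Karpov and Zhang \cite{akz} proved that $r$ passes over
$n$ constraints require space $n^{\Omega(1/r)}$, up to factors polynomial in
$r$. Such bounds become trivial after $O(\log n)$ passes. They also do not
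address a fixed, well-conditioned model, in which the influence of a
measurement decays geometrically.

Here we answer the question for all methods that sweep forward and backward
in time with $S$-bit messages, whatever they compute locally. With
$L=\log_2(1/\varepsilon)$, we prove the following.

\begin{enumerate}
\item There is a fixed 16-state linear model, with Hessian condition number
at most $5/4$, on which accuracy $\varepsilon$ in $K$ sweeps requires
$K^3S=\Omega(L^2)$ for every horizon $T\ge L$. The bound is unconditional
and allows randomization (Theorem~\ref{th:lower}).

\item For every time-invariant linear model with a uniformly
well-conditioned Hessian, every sparsifying operator, bounded measurements
and $CL\le S\le L^2$, a randomized method with unrestricted local
computation needs only $O((L^2/S)^{1/3})$ sweeps
(Theorem~\ref{th:upper}).

\item Hence no choice of pseudo-measurements or gains in the framework of
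\cite{gts}, run with $O(L)$-bit numbers, achieves $o(L^{1/3})$ iterations
on the model in 1). A bounded number of sweeps requires $\Omega(L^2)$-bit
messages there, whereas $O(L)$ bits suffice without the regularizer
(Corollary~\ref{cor}).
\end{enumerate}

Both bounds come from one balance. A stretch of $D$ time steps attenuates a
signal by $2^{-\Theta(D)}$, so about $L/D$ stretches can act one after
another before the signal falls below $\varepsilon$. Each stretch can hide
about $D^2$ relevant bits, which take $D^2/S$ sweeps to transmit. The two
quantities are equal when $D^3=LS$.

The proofs use several known ideas. The lower bound adapts pointer chasing
\cite{nw,gm} to subset-sum hash functions \cite{in}. It also uses the
quadratic-programming form of complementarity problems \cite{cps}, and
folding and bit extraction by rectifier networks \cite{tel,bhlm}. The upper
bound uses overlapping windows \cite{shin}, decay estimates for banded
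systems \cite{dms}, and maximum-volume bases \cite{ak}. It also replaces a
real vector by one on which many linear forms have the same signs, in the
spirit of \cite{ft}.

The remainder of this section fixes the problem and the class of methods.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper}
matches it. Section~\ref{sec:cons} returns to variable splitting. Three
longer proofs are placed in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm,
$\|\x\|_{\mathbf R}^2=\x^\T\mathbf R\x$, and $(z)_+=\max(z,0)$. We write
$[z]_r$ for $z$ clipped to $[-r,r]$. The letter $C$ and the constants in
$O(\cdot)$ may depend on the model, but not on $T$, $L$, $S$ or the data.

\subsection{Problem Formulation}

We consider the linear, time-invariant case of the problem in \cite{gts}.
Given $\y_1,\dots,\y_T\in\mathbb R^{n_y}$, the estimate $\x^\star_{1:T}$,
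with $\x_t^\star\in\mathbb R^{n_x}$, minimizes
\begin{equation}\label{eq:F}
\begin{split}
F(\x)={}&\frac12\sum_{t=1}^T\|\y_t-\mathbf H\x_t\|^2_{\mathbf R^{-1}}
+\lambda\sum_{t=1}^T\|\Om\x_t\|_1\\
&+\frac12\sum_{t=2}^T\|\x_t-\mathbf A\x_{t-1}\|^2_{\mathbf Q^{-1}}
+\frac12\|\x_1-\mathbf m_1\|^2_{\mathbf P_1^{-1}}.
\end{split}
\end{equation}
The covariances are positive definite, and $\Om$ may have any rank. The
\emph{model} consists of all quantities in \eqref{eq:F} other than $T$ and
the data. The data are \emph{admissible} if $\|\y_t\|\le1$ for all $t$. Let
$\M$ be the block tridiagonal Hessian of the quadratic terms.

\begin{assumption}\label{as}
There are $0<\mu_-\le\mu_+$ such that $\mu_-\I\preceq\M\preceq\mu_+\I$ for
every $T$.
\end{assumption}

\subsection{Forward--Backward Sweeps}

A \emph{$(K,S)$-method} has one \emph{site} for each time step. Site $t$
holds $\y_t$. All sites know the model, $T$, $\varepsilon$ and a shared
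source of randomness. A \emph{sweep} has two halves. In the first, sites
$t=1,\dots,T-1$ in turn send a string in $\{0,1\}^S$ to site $t+1$. In the
second, sites $t=T,\dots,2$ in turn send such a string to site $t-1$. A
message may be any function of everything its sender has seen. After
$K\ge1$ sweeps, site $t$ outputs $\hat\x_t$. The method is
\emph{$\varepsilon$-accurate} if, for all admissible data and each $t$,
\begin{equation}
\Pr\{\|\hat\x_t-\x_t^\star\|\le\varepsilon\}\ge2/3.
\end{equation}

For $\lambda=0$, the two-filter form of the KS is an $\varepsilon$-accurate
$(1,O(L))$-method under Assumption~\ref{as}. Indeed, rounding a message only
perturbs the linear term at the receiving site, and the inverses of $\M$ and
of its principal submatrices are bounded in the maximum norm \cite{dms}.

\subsection{Piecewise Affine Functions}

We need two standard facts.

\textbf{Fact 1} \cite{ov,sch}. Let $\phi:\mathbb R^m\to\mathbb R$ be
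continuous and agree at every point with one of finitely many affine
functions $\phi^\pi$. Then there are index sets $\Pi_1,\dots,\Pi_k$ such
that $\phi=\max_i\min_{\pi\in\Pi_i}\phi^\pi$ everywhere.

\textbf{Fact 2}. A family of $n$ affine functions on $\mathbb R^m$ has at
most $\sum_{i\le m}2^i\binom ni\le(2n+1)^m$ sign vectors in $\{-,0,+\}^n$.
This is the usual count of the faces of a hyperplane arrangement.

\section{A Lower Bound on the Number of Sweeps}\label{sec:lower}

In this section, we build a model whose estimate evaluates a small network
with signals traveling in both directions of time. We then choose the data
so that the signal must keep changing direction.

\subsection{A Model with Sixteen States}

Let $\delta=2^{-7}$. There are four \emph{channels}
$\kappa\in\mathbb Z/4\mathbb Z$, with directions $d_\kappa=1$ for odd
$\kappa$ and $d_\kappa=-1$ for even $\kappa$. Given \emph{thresholds}
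$\theta_t^\kappa$ and \emph{caps} $c_t^\kappa\ge0$, the network equations
for the signals $u_t^\kappa$, $t\in\mathbb Z$, are
\begin{equation}\label{eq:net}
\begin{split}
z_t^\kappa&=u_t^\kappa-\theta_t^\kappa,\\
u_t^\kappa&=\delta|z_{t-d_\kappa}^\kappa|
+\delta\big((z_t^{\kappa-1})_+-(z_t^{\kappa-1}-c_t^{\kappa-1})_+\big).
\end{split}
\end{equation}
Thus a channel folds its signal at the threshold and moves it one step. It
also passes $z_t^\kappa$, clipped to $[0,c_t^\kappa]$, to the next channel.

The state $\x_t\in\mathbb R^{16}$ has four entries
$a_t^{\kappa,\pm},e_t^{\kappa,\pm}$ per channel. We call $a^+,a^-$
\emph{twins}, and likewise $e^+,e^-$. Set $\x_t=\mathbf0$ for
$t\notin[1,T]$, and define
\begin{equation}
U_t^\kappa=\delta\big(a_{t-d_\kappa}^{\kappa,+}+a_{t-d_\kappa}^{\kappa,-}
+a_t^{\kappa-1,+}-e_t^{\kappa-1,+}\big).
\end{equation}
Suppressing the indices $\kappa$ and $t$ in the summand, let
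\begin{equation}\label{eq:G}
\begin{split}
G(\x)=\sum_{\kappa}\sum_{t\in\mathbb Z}\Big[
&\tfrac12(a^+-a^--U+\theta)^2+a^+a^-\\
&+\tfrac12(e^+-e^--U+\theta+c)^2+e^+e^-\Big].
\end{split}
\end{equation}
The expressions inside the squares have linear part
$(\mathbf C_0-\delta\mathbf C_1)\x$, where $\mathbf C_0$ forms differences
of twins and $\|\mathbf C_0\|=\sqrt2$. Each row and column of $\mathbf C_1$
has at most four nonzero entries, all $\pm1$, so $\|\mathbf C_1\|\le4$. Since
$(a^+-a^-)^2+2a^+a^-=(a^+)^2+(a^-)^2$, we get
\begin{equation}
\|\nabla^2G-\I\|\le8\sqrt2\,\delta+16\delta^2<0.1.
\end{equation}
Each square involves only two adjacent times. Hence $\nabla^2G$ is block
tridiagonal and block Toeplitz. Its diagonal block $\M_0$ and subdiagonal
block $\M_1$ do not depend on $T$, $\theta$ or $c$. Our model is
\begin{equation}\label{eq:model}
\begin{gathered}
\mathbf H=\Om=\I,\quad \mathbf Q=\mathbf P_1=2\I,\quad
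\mathbf m_1=\mathbf0,\quad\lambda=\tfrac1{16},\\
\mathbf A=-2\M_1,\qquad
\mathbf R^{-1}=\M_0-\tfrac12\I-2\M_1^\T\M_1.
\end{gathered}
\end{equation}
Here $\|\mathbf A\|\le0.2$ and $\mathbf R^{-1}\succeq0.38\,\I$. The Hessian
$\M$ equals $\nabla^2G$, except that its last diagonal block is smaller by
$2\M_1^\T\M_1$. So Assumption~\ref{as} holds with $\mu_-=0.88$ and
$\mu_+=1.1$.

\begin{lemma}[Exact simulation]\label{lem:sim}
Let $u,\theta,c$ satisfy \eqref{eq:net}, vanish outside $1\le t\le T-1$, and
be at most $2^{-10}$ in absolute value. There are admissible data for the
model \eqref{eq:model}, with $\y_t$ determined by $\theta$ and $c$ at times
$t-1,t,t+1$, such that $\x^\star$ is given by
\begin{equation}\label{eq:sol}
a^\pm=(\pm z)_+,\qquad e^\pm=(\pm(z-c))_+.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf b=-\nabla G(\mathbf0)$ and
$\y_t=\mathbf R(\mathbf b_t+\lambda\mathbf1)$. The block $\mathbf b_t$
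depends only on the constant terms of the 24 squares at times $t-1,t,t+1$.
Each is at most $2^{-9}$, and $\|\mathbf C_0-\delta\mathbf C_1\|\le2$. Hence
$\|\mathbf b_t\|\le0.02$ and $\|\y_t\|\le0.27/0.38<1$. Up to a constant,
\begin{equation}
F(\x)=G(\x)-\|\M_1\x_T\|^2+\lambda\sum_i(|x_i|-x_i),
\end{equation}
where $i$ runs over all entries. At the point \eqref{eq:sol}, we have
$\x_T=\mathbf0$ and $U=u$, so every square in \eqref{eq:G} vanishes. The
derivative of the smooth part with respect to $x_i$ is therefore the value
of the twin of $x_i$. This value is $0$ if $x_i>0$, and it lies in
$[0,2\lambda]$ if $x_i=0$. These are the optimality conditions for the
strictly convex function $F$.
\end{proof}

\subsection{Encoding a Chain of Tables}

Fix an integer $b\ge4$. A \emph{pointer} is an integer $0\le p<2^{2b}$.
Define
\begin{equation}
g_1(p)=p+\tfrac12-2^{2b-1},\qquad g_i(p)=|g_{i-1}(p)|-2^{2b-i}
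\end{equation}
for $2\le i\le2b+1$. By induction, for $i\le2b$ we have
$g_i\in\mathbb Z+\frac12$ and $|g_i|<2^{2b-i}$. In particular,
$g_{2b+1}=0$. For $i\le2b$, let $\gamma_i(p)$ be $1$ if $g_i(p)>0$ and $0$
otherwise. The map $p\mapsto\gamma(p)\in\{0,1\}^{2b}$ is injective, since
the signs allow the recursion to be reversed. Also $\gamma_2(0)=1$.

A \emph{table} is a vector $\w\in\{0,\dots,2^b-1\}^{2b}$. It maps pointers to
pointers by
\begin{equation}
h_\w(p)=\sum_{i=1}^{2b}\gamma_i(p)\,w_i.
\end{equation}
For even $N$ and tables $\w^1,\dots,\w^{N-1}$, put $p_0=0$ and
$p_j=h_{\w^j}(p_{j-1})$.

Divide the first $NB$ times into $N$ consecutive \emph{blocks} of length
$B=2b+2$. Table $j$ is stored in block
\begin{equation}
\nu(j)=\begin{cases}j+1,&j\text{ odd},\\ j-1,&j\text{ even}.\end{cases}
\end{equation}
The pointer therefore visits the blocks in the order $2,1,4,3,\dots$, and
block $N-1$ stores no table.

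\begin{lemma}[Encoding]\label{lem:enc}
Let $T>NB$. To each choice of tables one can assign admissible data for the
model \eqref{eq:model} with two properties.

\textbf{(a)} The data in block $\nu(j)$ depend only on $\w^j$. The data in
block $N-1$ and after time $NB$ depend on no table.

\textbf{(b)} At a fixed time in block $N-1$, the difference of two fixed
entries of $\x^\star_t$ equals $\delta^{6BN}g_1(p_{N-1})$.
\end{lemma}

\begin{proof}
The construction is in Appendix~\ref{ap:enc}.
\end{proof}

\subsection{The Number of Sweeps}

A table has $2b^2$ bits. The next lemma says that if the messages reveal
only a small fraction of them, then each half-sweep advances the pointer by
at most one table.

\begin{lemma}[Pointer chasing]\label{lem:chase}
Let $N=2K+2$ and $b=64\lceil\sqrt{KS}\rceil$. Place $N$ players on a line,
and give player $\nu(j)$ an independent uniform table $\w^j$ for $j<N$.
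After any $K$ deterministic sweeps with $S$-bit messages, player $N-1$
guesses $p_{N-1}$ with probability less than $1/2$.
\end{lemma}

\begin{proof}
The argument is in Appendix~\ref{ap:chase}.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Let $\varepsilon=2^{-L}$ with $L\ge1$, and let $T\ge L$. Every
$\varepsilon$-accurate $(K,S)$-method for the model \eqref{eq:model}
satisfies
\begin{equation}
K^3S>2^{-32}L^2.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $L\ge2^{16}K\sqrt{KS}$, and take $N$ and $b$ from
Lemma~\ref{lem:chase}. Then $N\le4K$ and $B\le384\sqrt{KS}$, so
$NB\le1536K\sqrt{KS}<T$. Moreover,
\begin{equation}
\delta^{6BN}=2^{-42NB}\ge2^{-64512K\sqrt{KS}}\ge4\varepsilon.
\end{equation}
Run the method on the data of Lemma~\ref{lem:enc}. Each player simulates one
block, and the last player also simulates the times after $NB$. An error of
at most $\varepsilon$ in the state changes the difference in
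Lemma~\ref{lem:enc}(b) by at most $\sqrt2\,\varepsilon<\delta^{6BN}/2$.
Player $N-1$ thus recovers $p_{N-1}$ by rounding, with probability at least
$2/3$. Some fixed value of the shared randomness does as well on uniform
tables. This contradicts Lemma~\ref{lem:chase}.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

We now take any model that satisfies Assumption~\ref{as}. Let
$CL\le S\le L^2$ with $C$ large, which also forces $L$ to be large. Set
\begin{equation}\label{eq:par}
\begin{gathered}
D=\lceil(LS)^{1/3}\rceil,\qquad I=\lceil L/D\rceil+2,\\
\eta=2^{-D},\qquad r_i=\eta^{i-1}.
\end{gathered}
\end{equation}
Both $I$ and $D^2/S$ are $O((L^2/S)^{1/3})$, and $ID=O(L)$. Since $D$ is
large, a factor $\eta$ absorbs any constant.

The method gains $D$ bits of accuracy in each of $I$ phases. Sending $D$
fresh bits of every measurement in a window, in every phase, would cost too
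much. Instead, each window learns a single description of $O(D^2)$ bits
that serves for all phases.

\subsection{Window Problems}

Choose $q\in[1-\mu_-/\mu_+,1)$ and an integer $\ell=O(D)$, $\ell\ge2$, with
$q^{\ell-1}\le\eta^2$. The multiples of $\ell$ in $[1,T]$ are the
\emph{nodes}. The \emph{window} centered at the node $j\ell$ consists of the
sites $t$ with $|t-j\ell|<\ell$. If $T<\ell$, we use a single window with
no nodes. The windows cover all sites.

For one window, let $\y$ denote its data. Let $\vv$ collect prescribed
states at the adjacent nodes $(j\pm1)\ell$, where these exist, so that
$\dim\vv\le2n_x$. Let $\Phi(\y,\vv)$ minimize $F$ over the states in the
window. On the window, $\x^\star$ equals $\Phi(\y,\vv^\star)$, where
$\vv^\star$ holds the optimal adjacent states.

A \emph{pattern} $\pi$ assigns a sign in $\{-1,0,1\}$ to each entry of
$\Om\x_t$ in the window. There are $2^{O(D)}$ patterns. Let
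$\Phi^\pi(\y,\vv)$ be the minimizer obtained by replacing $\|\Om\x_t\|_1$
with $\pi_t^\T\Om\x_t$ and constraining the entries of sign $0$ to vanish.

\begin{lemma}[Window problems]\label{lem:win}
The following hold.

\textbf{(a)} The maps $\Phi^\pi$ are affine. They and $\Phi$ are
$C$-Lipschitz and have norm at most $C\sqrt\ell$ at the origin. At every
point, $\Phi=\Phi^\pi$ for some $\pi$.

\textbf{(b)} The center state of $\Phi$ is $C\eta^2$-Lipschitz in $\vv$.
Also $\|\x_t^\star\|\le r_0$ at every node.

\textbf{(c)} If the sites of the window know $\pi$ and $\vv$, with
$\|\vv\|\le4r_0$, then one sweep with $O(L)$-bit messages gives each site
its part of $\Phi^\pi(\y,\vv)$ to within $r_{I+2}$.
\end{lemma}

\begin{proof}
(a) All these problems are $\mu_-$-strongly convex, and $(\y,\vv)$ enters
only through their linear terms. This gives the bounds. If $\pi$ is the sign
pattern of $\Phi$, then the two objectives agree near $\Phi$ on the
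constraint subspace. Convexity gives $\Phi=\Phi^\pi$.

(b) The proximal gradient map with step $1/\mu_+$ is a $q$-contraction, and
it couples only adjacent sites. Run it for the boundary value $\vv$,
starting at $\Phi(\y,\vv')$. Changes start at the ends of the window, so the
center is unchanged after $\ell-1$ steps. By then, the distance to
$\Phi(\y,\vv)$ is at most $Cq^{\ell-1}\|\vv-\vv'\|$. This proves the first
claim. The largest norm $X$ of $\x_t^\star$ over the nodes then satisfies
$X\le C\sqrt\ell+X/2$, so $X\le2^D=r_0$.

(c) Use orthonormal coordinates on the constraint subspace of each site.
Then $\Phi^\pi$ solves a block tridiagonal system whose matrix is known to
all sites and obeys the bounds of Assumption~\ref{as}. Eliminate from the
left in the first half-sweep and from the right in the second. Each message
is a vector of dimension at most $n_x$ and norm $2^{O(D)}$. Rounding it
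perturbs the linear term at the receiving site. Hence each site obtains its
part of the exact solution of a system with at most two rounding errors per
site. A rounding unit $r_{I+3}$ suffices, and this takes $O(ID)=O(L)$ bits.
\end{proof}

\subsection{Learning Many Affine Forms}

The next lemma lets a window learn exponentially many affine functions of
its data. Each is learned to small \emph{relative} error, so the
approximation remains useful after severe cancellation.

\begin{lemma}[Learning]\label{lem:learn}
Let $\mathcal F$ be a known family of $2^{O(D)}$ affine functions of the data
$\y$ of a window, with $|f(\y)|\le r_0$ for all $f\in\mathcal F$. There is a
randomized procedure with $O(I+D^2/S)$ sweeps and $\lfloor S/2\rfloor$-bit
messages after which all sites of the window hold common values $\hat f$
with
\begin{equation}\label{eq:learn}
|\hat f-f(\y)|\le\eta^4\max\{|f(\y)|,r_I\},\qquad f\in\mathcal F.
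\end{equation}
It fails with probability at most $L^{O(1)}2^{-\Omega(S)}$.
\end{lemma}

\begin{proof}
The procedure is given in Appendix~\ref{ap:learn}.
\end{proof}

We apply the lemma to the following family. Let $\mathcal G$ consist of all
scalar entries of the differences $\Phi^{\pi'}-\Phi^\pi$. Consider any
$g,g_1,\dots,g_k\in\mathcal G$ such that the gradients $\nabla_\vv g_s$ are
linearly independent and
\begin{equation}\label{eq:elim}
\nabla_\vv g=\sum_{s=1}^k\alpha_s\nabla_\vv g_s,\qquad|\alpha_s|\le1.
\end{equation}
The case $k=0$ is allowed. Then $f=g-\sum_s\alpha_sg_s$ depends only on
$\y$. Let $\mathcal F$ contain all such $f$. Since $k\le2n_x$, we have
$|\mathcal F|=2^{O(D)}$. Evaluating at $\vv=\mathbf0$ gives
$|f(\y)|\le C\sqrt\ell\le r_0$.

\subsection{The Solver and Its Accuracy}

\begin{theorem}[Upper bound]\label{th:upper}
For every model satisfying Assumption~\ref{as}, there is a constant $C$ with
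the following property. For all $T$, all $\varepsilon=2^{-L}$ with $L\ge1$,
and $CL\le S\le L^2$, there is an $\varepsilon$-accurate $(K,S)$-method with
\begin{equation}
K\le C(L^2/S)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
All windows work simultaneously. Each link between adjacent sites serves at
most two windows, and we give each of them half of the bits. First, every
window runs Lemma~\ref{lem:learn}. Suppose for now that all succeed.

We then run phases $i=0,\dots,I$. At the start of phase $i$, each node holds
an $O(L)$-bit estimate of its optimal state with error at most $r_i$. For
$i=0$, the estimate zero will do, by Lemma~\ref{lem:win}(b). One sweep
broadcasts these estimates, so each window knows its boundary value $\vv^i$.
The phase has four further steps.

\emph{Step 1: find the small forms.} For $i=0$, call every
$g\in\mathcal G$ \emph{small}. For $i\ge1$, Step 2 of the preceding phase
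has supplied an estimate $\tilde g$ of $[g(\y,\vv^{i-1})]_{r_{i-2}}$ with
error at most $r_{i-2}/8$. Call $g$ small if $|\tilde g|\le r_{i-2}/2$. We
have
\[
|g(\y,\vv^i)-g(\y,\vv^{i-1})|\le Cr_{i-1}\le r_{i-2}/8.
\]
Hence, for all $i$, every small form satisfies $|g(\y,\vv^i)|\le r_{i-2}$.
Every other form has the sign of $\tilde g$ and absolute value at least
$r_{i-2}/4\ge r_{i-1}$. For those forms, $[g(\y,\vv^i)]_{r_{i-1}}$ is known
exactly.

\emph{Step 2: evaluate the small forms.} Choose small forms
$g_1,\dots,g_k$ whose $\vv$-gradients are a basis of maximum volume for the
span of the $\vv$-gradients of all small forms. By Cramer's rule, every
small $g$ satisfies \eqref{eq:elim}. Each $g_s(\y,\vv^i)$ is a sum of one
term per site, so one sweep with $O(L)$ bits computes and broadcasts all $k$
values to within $r_{i+2}$.

The remainder $f=g-\sum_s\alpha_sg_s$ lies in $\mathcal F$ and satisfies
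$|f(\y)|\le(2n_x+1)r_{i-2}$. By \eqref{eq:learn}, it is already known to
within $C\eta^4r_{i-2}=Cr_{i+2}$. Thus all sites now know
$[g(\y,\vv^i)]_{r_{i-1}}$ to within $Cr_{i+2}\le r_{i-1}/8$, for every
$g\in\mathcal G$.

\emph{Step 3: choose a pattern.} By Fact 1 and Lemma~\ref{lem:win}(a), each
entry of $\Phi-\Phi^\pi$ is a known max--min of members of $\mathcal G$. A
max--min commutes with clipping and is $1$-Lipschitz in the maximum norm. So
the sites know
\[
\Delta_\pi=\min\{\|\Phi(\y,\vv^i)-\Phi^\pi(\y,\vv^i)\|_\infty,\ r_{i-1}\}
\]
to within $Cr_{i+2}$, for every $\pi$. They choose the pattern with the
smallest estimate, breaking ties by a fixed rule. Some $\Delta_\pi$ is zero,
so the chosen pattern has $\Delta_\pi\le2Cr_{i+2}<r_{i-1}$. It therefore
approximates every entry of $\Phi(\y,\vv^i)$ to within $2Cr_{i+2}$.

\emph{Step 4: smooth.} Apply Lemma~\ref{lem:win}(c) to this pattern, and
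round the results to $O(L)$ bits. By Lemma~\ref{lem:win}(b), the new
estimate at the center has error at most
$C\eta^2r_i+Cr_{i+2}\le r_{i+1}$. This completes the induction.

After phase $I$, Lemma~\ref{lem:win}(a) bounds the error at every site by
$Cr_I\le r_{I-1}\le\varepsilon$. Each phase uses three sweeps, so
$K=O(I+D^2/S)$.

Finally, the schedule and the message lengths are fixed in advance, also for
windows in which learning fails. The output at a given site depends on only
$O(I)$ windows. Its failure probability is thus at most
$L^{O(1)}2^{-\Omega(S)}\le1/3$, independently of $T$.
\end{proof}

\section{Consequences for Variable Splitting}\label{sec:cons}

\subsection{The Smoother-Based Framework}

An iteration of the framework in \cite[Sec.~IV]{gts} forms a
pseudo-measurement at each time, runs a smoother, and updates auxiliary
variables locally. For a linear model, this is one sweep carrying
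$O(n_x^2)$ numbers. Global sums or maxima, as used in line searches and
penalty updates, can be computed by further sweeps. Theorem~\ref{th:lower}
puts no restriction on how the pseudo-measurements and their covariances are
chosen. It therefore also covers reweighting, active-set and interior-point
variants, once the precision of their messages is specified.

\begin{corollary}[Limits of acceleration]\label{cor}
Consider $\varepsilon$-accurate methods for the model \eqref{eq:model} with
$T\ge L$, as $L\to\infty$.

\textbf{(a)} If each iteration consists of $O(1)$ sweeps carrying $O(1)$
numbers of $O(L)$ bits, then $\Omega(L^{1/3})$ iterations are necessary.
Some randomized method of this kind uses $O(L^{1/3})$ iterations.

\textbf{(b)} A bounded number of sweeps requires $S=\Omega(L^2)$, and
$S=O(L^2)$ suffices.

\textbf{(c)} Using $O(\log L)$ sweeps requires $S=\Omega(L^2/\log^3L)$.
\end{corollary}

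\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower}. The upper bounds are
Theorem~\ref{th:upper} with $S=\lceil CL\rceil$ and
$S=\lfloor L^2\rfloor$.
\end{proof}

Part (c) rules out quadratic convergence, uniformly over data and horizon,
with Kalman-sized messages. Part (b) says that a bounded-sweep smoother for
this model must carry, up to a constant factor, as many bits as the $L$ most
recent measurements at full precision.

\subsection{Computational Complexity}

For $T=\lceil L\rceil$, the model \eqref{eq:model} is solved by the
KS-based ADMM of \cite{gts} in $O(L)$ iterations in exact arithmetic
\cite{gb}. Our results show that no method with $O(L)$-bit messages can
improve this beyond $\Theta(L^{1/3})$, and that no stronger bound can be
derived from the message size alone.

They do not give a faster practical algorithm. The procedure of
Lemma~\ref{lem:learn} lists $2^{O(D^2)}$ candidates at each site. Also, the
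constant in Theorem~\ref{th:lower} is small and the hard data are finely
tuned. The theorem is an asymptotic worst-case statement, and it is
consistent with the small iteration counts observed in \cite{gts}.

\section{Conclusion}

For well-conditioned, time-invariant linear models with an
$L_1$-regularizer, we have shown that the worst-case number of randomized
forward--backward sweeps is $\Theta((L^2/S)^{1/3})$ for $CL\le S\le L^2$,
when local computation is free. The lower bound holds for one specially
constructed model with 16 states. We have not proved it for the tracking
models in \cite{gts}, and the smallest state dimension for which it holds
remains to be found. It is also open whether the upper bound can be attained
deterministically or with polynomial local computation.

\appendices

\section{Proof of Lemma~\ref{lem:enc}}\label{ap:enc}

Put $\w^N=\mathbf0$ and $\sigma_j=\delta^{6Bj}$. Stage $j$, for
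$1\le j\le N$, uses channel $j$ modulo $4$. Number the times of block
$\nu(j)$ as \emph{positions} $0,\dots,2b+1$ in the direction $d_j$.

The \emph{route} of stage $j\ge2$ runs from block $\nu(j-1)$ through block
$\nu(j)$. It consists of blocks $j-2,\dots,j+1$ for odd $j$, and of blocks
$j,j-1$ for even $j$. In both cases it runs in the direction $d_j$. The
route of stage $1$ is block $2$. Routes in the same channel are disjoint.

In channel $j$, at position $i$ of block $\nu(j)$, set
\begin{equation}
\theta=\begin{cases}
\sigma_j(2^{2b-1}-\frac12),&i=1,\\
\sigma_j\delta^{i-1}2^{2b-i},&2\le i\le2b+1.
\end{cases}
\end{equation}
For $j<N$ and $1\le i\le2b$, let $s_i<4B$ be the distance from this position
to position $1$ of block $\nu(j+1)$, and set
\begin{equation}
c=\sigma_{j+1}\,w_i^j\,\delta^{-1-s_i}.
\end{equation}
All other thresholds and caps are zero. We have
\begin{equation}\label{eq:cap}
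0\le c\le\sigma_j\delta^{2B}2^b\le\sigma_j\delta^{i-1}/2.
\end{equation}

Set $u=0$ off the routes, and define $u$ by \eqref{eq:net} along each route,
in the order of the stages and with zero incoming signal. The caps of
channel $j-1$ are nonzero only in blocks congruent to $\nu(j-1)$ modulo $4$.
So stage $j\ge2$ receives input only from stage $j-1$, in block $\nu(j-1)$,
and stage $1$ receives none.

We claim that $u=\sigma_jp_{j-1}$ at position $1$ of block $\nu(j)$. This is
clear for $j=1$. If it holds for $j$, then the choice of thresholds gives
\begin{equation}
z=\sigma_j\delta^{i-1}g_i(p_{j-1})
\end{equation}
at position $i$, for $1\le i\le2b+1$. In particular, $z=0$ at the last
position, so no signal leaves the route.

For $i\le2b$, we have $|g_i|\ge1/2$. By \eqref{eq:cap},
$(z)_+-(z-c)_+=\gamma_i(p_{j-1})\,c$. These nonnegative contributions enter
channel $j+1$ with a factor $\delta$. Its thresholds are zero until position
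$1$ of block $\nu(j+1)$, so the contributions add and lose a factor $\delta$
per step. They arrive with total value
\begin{equation}
\sum_{i=1}^{2b}\delta^{1+s_i}\gamma_i(p_{j-1})\,
\sigma_{j+1}w_i^j\delta^{-1-s_i}=\sigma_{j+1}p_j.
\end{equation}
This proves the claim. Every nonzero contribution falls on the next route,
so \eqref{eq:net} holds at all times.

Before position $1$, the signal of stage $j\ge2$ is at most
$\sigma_j2^{2b}\delta^{-4B}$. It follows that all of $u,\theta,c$ are at most
$\sigma_12^{2b}\le2^{-10}$, and Lemma~\ref{lem:sim} applies. Only the caps
depend on the tables, and they vanish at the two end positions of every
block. This gives (a). For (b), take position $1$ of block $\nu(N)=N-1$. In
channel $N$ there, $a^+-a^-=z=\sigma_Ng_1(p_{N-1})$.

\section{Proof of Lemma~\ref{lem:chase}}\label{ap:chase}

Number the half-sweeps $1,\dots,2K$. In half-sweep $j$, player $\nu(j+1)$
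speaks before player $\nu(j)$. Indeed, for odd $j$ the half-sweep goes
forward and $\nu(j+1)=j<\nu(j)$. For even $j$ it goes backward and
$\nu(j+1)=j+2>\nu(j)$.

Let $\mathcal H_j$ consist of all messages of the first $j$ half-sweeps and
the pointers $p_0,\dots,p_j$. We reveal these items in order, with $p_j$
directly after half-sweep $j$. Given the earlier items, each new item is a
function of at most one table. At every moment, the tables are therefore
conditionally independent, and each is uniform on some set.

Call $p_j$ \emph{light} if its realized value has conditional probability at
most $2^{-b/2}$ given $\mathcal H_{j-1}$. Otherwise call it \emph{heavy}.
Since $\gamma(0)\ne\mathbf0$, the pointer $p_1$ is always light. We will
show that, for $1\le j\le2K$,
\begin{equation}\label{eq:step}
\Pr\{p_j\text{ light},\ p_{j+1}\text{ heavy}\}\le2^{-b}+2^{5-b/8}.
\end{equation}

Let $\mathcal H'$ be the history just after player $\nu(j+1)$ speaks in
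half-sweep $j$. Given $\mathcal H'$, the table $\w=\w^{j+1}$ is uniform on a
set $\mathcal W$ and is independent of $p_j$. The rest of $\mathcal H_j$
constrains only other tables, so $\w$ remains uniform on $\mathcal W$ given
$\mathcal H_j$. Player $\nu(j)$ has not yet spoken in this half-sweep, so
$p_j$ has the same law given $\mathcal H'$ as given $\mathcal H_{j-1}$.

Fix all tables other than $\w$. Then $\mathcal H'$ is determined by the at
most $2KS$ bits that player $\nu(j+1)$ has sent. The possible sets
$\mathcal W$ thus partition the tables into at most $2^{2KS}$ classes.
Except with probability $2^{-b}$, the set $\mathcal W$ has density at least
$2^{-m}$, where $m=2KS+b$. Condition on such a history $\mathcal H'$.

Let $\mu(p)$ be the conditional probability that $p_j=p$ if this is at most
$2^{-b/2}$, and let $\mu(p)=0$ otherwise. Let $Z(p)$ be the set of values
that $h_\w(p)$ takes with probability greater than $2^{-b/2}$ for
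$\w\in\mathcal W$. Then $|Z(p)|\le2^{b/2}$. The conditional probability of
the event in \eqref{eq:step} is $\mathbb E_{\mathcal W}\psi$, where
\begin{equation}
\psi(\w)=\sum_p\mu(p)\,\mathbf1\{h_\w(p)\in Z(p)\}.
\end{equation}

Put $k=b/4$, and let $\mathbb E$ refer to an unrestricted uniform table.
Consider pointers $p^{(1)},\dots,p^{(k)}$ whose vectors $\gamma(p^{(i)})$
have rank $s$ over $\mathbb R$. Choose an invertible $s\times s$ minor, and
fix the entries of $\w$ outside its columns. The $s$ corresponding values of
$h_\w$ determine the remaining entries. So the probability that
$h_\w(p^{(i)})\in Z(p^{(i)})$ for all $i$ is at most
$2^{sb/2}2^{-sb}=2^{-sb/2}$.

A subspace of dimension below $k$ contains at most $2^k$ binary vectors, and
$\gamma$ is injective. The pointers that do not raise the rank therefore
have total $\mu$-mass at most $2^{k-b/2}$. Expanding $\psi^k$ and summing
over the pointers from last to first gives
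\begin{equation}
\mathbb E\psi^k\le(2^{-b/2}+2^{k-b/2})^k\le2^{(1-b/4)k}.
\end{equation}
By Jensen's inequality and the density bound,
\begin{equation}
\mathbb E_{\mathcal W}\psi\le(2^m\,\mathbb E\psi^k)^{1/k}
\le2^{8KS/b+5-b/4}\le2^{5-b/8}.
\end{equation}
This proves \eqref{eq:step}.

Player $N-1$ holds no table, so its guess is a function of
$\mathcal H_{2K}$. The guess equals a light $p_{2K+1}$ with probability at
most $2^{-b/2}$. Since $2^{b/8}\ge256K$, the total success probability is at
most
\[
2K\cdot33\cdot2^{-b/8}+2^{-b/2}\le\tfrac{66}{256}+2^{-32}<\tfrac12.
\]

\section{Proof of Lemma~\ref{lem:learn}}\label{ap:learn}

\emph{Candidates.} Choose an integer constant $a$ such that
$|\mathcal F|\,\eta^{a-6}\le\eta$. Consider the affine functions
\begin{equation}
f-n\eta^ar_i,\qquad f\in\mathcal F,\quad0\le i\le I,\quad
n\in\mathbb Z,\ |n|\le\eta^{-a}.
\end{equation}
There are $2^{O(D)}$ of them, on a space of dimension $O(D)$. By Fact 2,
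they have $2^{O(D^2)}$ sign vectors. Fix one point for each sign vector, and
call these points \emph{candidates}. The candidate $\y^\circ$ with the same
sign vector as $\y$ satisfies
\begin{equation}\label{eq:rep}
|f(\y)|\le r_i\ \Longrightarrow\ |f(\y^\circ)-f(\y)|\le\eta^ar_i.
\end{equation}

The procedure passes through levels $i=0,\dots,I$. At level $i$, all sites
know a set $\mathcal V$ of surviving candidates, which contains $\y^\circ$.
They also know a list $\mathcal F_i\subseteq\mathcal F$ of functions with
$|f(\y)|\le r_i$. Initially, $\mathcal V$ holds all candidates and
$\mathcal F_0=\mathcal F$. Put $\tau=\eta^6r_i$. Call a candidate $\y'$
\emph{far} if $|f(\y')-f(\y)|>\tau$ for some $f\in\mathcal F_i$.

\emph{One test.} Draw independent shared numbers $\omega_f$, uniform on
$[0,1/\tau]$, and define
\begin{equation}
\chi(\y')=\sum_{f\in\mathcal F_i}\omega_ff(\y')\pmod1.
\end{equation}
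The value $\chi(\y)$ is a sum modulo $1$ of one term per site. Using
$O(D)$-bit partial sums, one sweep computes and broadcasts it to within
$\eta$. A candidate passes if $\chi(\y')$ is within $2\eta$ of the broadcast
value on the circle.

By \eqref{eq:rep} and the choice of $a$, the candidate $\y^\circ$ always
passes. For a far candidate, one term of $\chi(\y')-\chi(\y)$ is uniform on
an interval of length at least $1$ and is independent of the other terms.
The difference modulo $1$ therefore has density at most $2$. Passing
requires it to be within $3\eta$ of zero, which has probability at most
$12\eta\le\eta^{1/2}$.

\emph{One sweep.} A sweep carries $k=\Theta(S/D)\ge1$ independent tests. Let
$\vartheta=\eta^{k/4}=2^{-\Omega(S)}$. Each far candidate passes all tests
with probability at most $\vartheta^2$. By Markov's inequality, except with
probability $2\vartheta$, fewer than $\vartheta|\mathcal V|/2$ far
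candidates pass. Assume that this is so. Replace $\mathcal V$ by the set
$\mathcal V'$ of candidates that pass, and distinguish two cases.

If $|\mathcal V'|<\vartheta|\mathcal V|$, repeat the level. Since $\y^\circ$
survives, this case occurs at most $O(D^2)/\log(1/\vartheta)=O(D^2/S)$ times
over all levels together.

Otherwise, a strict majority of $\mathcal V'$ is not far. For
$f\in\mathcal F_i$, let $\hat f$ be a median of $f$ over $\mathcal V'$. Then
$|\hat f-f(\y)|\le\tau$. If $i=I$, this gives \eqref{eq:learn} for the
remaining functions, and we stop. If $i<I$, move to the next level with
\begin{equation}
\mathcal F_{i+1}=\{f\in\mathcal F_i:|\hat f|\le r_{i+1}/2\}.
\end{equation}
The functions kept satisfy $|f(\y)|\le r_{i+1}$. Those removed satisfy
$|f(\y)|\ge r_{i+1}/4$, so their errors are at most
$\tau=\eta^5r_{i+1}\le\eta^4|f(\y)|$. This is \eqref{eq:learn} for them.

Unless an exceptional event occurs, the procedure ends within
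$O(I+D^2/S)$ sweeps, and we stop it after that many in any case. A union
bound over these sweeps gives the stated failure probability.

\end{document}
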